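\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Nearly Tight Sum-of-Squares\\
Lower Bound for Planted Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
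We give a short, self-contained proof of the theorem of Barak, Hopkins, Kelner,
Kothari, Moitra and Potechin: with high probability, the degree $d$
Sum-of-Squares relaxation of maximum clique has value at least
$n^{1/2-c(d/\log n)^{1/2}}$ on $G(n,1/2)$, where $c$ is an absolute constant.
We treat the moment matrix as a power series in the planting strength and bound
the coefficients of its \emph{inverse}. The bound shows that the truncated
matrix stays nonsingular, and hence positive definite, as the strength grows
from zero to its target. It comes from one second moment calculation, governed
by three commutation relations. The proof needs no graph matrices, vertex
separators, or recursion on error terms.
\end{abstract}

\tableofcontents

\section{Introduction}

In the \emph{planted clique} problem \cite{Jer92,Kuc95}, a clique on $\omega$
random vertices is added to a graph drawn from $G(n,1/2)$, and the task is to
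find it. A random graph has no clique much larger than $2\log n$, but the known
polynomial-time algorithms need $\omega=\Omega(\sqrt n)$ \cite{AKS98}. Much of
the evidence that this gap is inherent comes from lower bounds for convex
relaxations. These show that a relaxation cannot certify the absence of an
$\omega$-clique in $G(n,1/2)$.

Feige and Krauthgamer \cite{FK03} proved such a bound for the
Lov\'asz--Schrijver hierarchy. For the stronger \emph{Sum-of-Squares} (SoS)
hierarchy, the first bounds \cite{MPW15,DM15,HKPRS16} had exponents that tend
to zero as the degree grows. Barak, Hopkins, Kelner, Kothari, Moitra and
Potechin \cite{BHKKMP16} then reached $n^{1/2-o(1)}$ for all degrees
$o(\log n)$. This paper gives a new proof of their theorem. Feasible points of
the relaxation are called pseudo-expectations (Definition~\ref{def:pe}).

\begin{theorem}[Main Theorem, first proved in \cite{BHKKMP16}]\label{thm:main}
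There is an absolute constant $c$ such that the following holds for all
integers $n\ge2$ and $d\ge1$. With probability at least $1-n^{-10\log n}$ over
$G\sim G(n,1/2)$, for every
\[
 0\le\omega\le n^{1/2-c(d/\log n)^{1/2}}
\]
the graph $G$ has a pseudo-expectation of degree $2d$ (and hence one of degree
$d$) with $\pE\sum_v x_v=\omega$.
\end{theorem}

The true clique number is $O(\log n)$ with probability $1-n^{-10\log n}$. So
for large $n$ the same expression, with a larger $c$, bounds the integrality
ratio from below.

The proof in \cite{BHKKMP16} constructs $\pE$ by \emph{pseudo-calibration}, and
nearly all of its effort goes into positivity. It cuts each Fourier character
of the moment matrix along two minimum vertex separators, which gives an
approximate factorization. The error is factored again, up to $2d$ times. The
resulting terms are controlled by norm bounds for graph matrices \cite{MP16}
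and by a tradeoff among separators, disjoint paths and repeated vertices.
Pang \cite{Pan21} reworked the construction and the approximate
diagonalization so as to enforce $\sum_vx_v=\omega$ as an axiom, losing a factor
$\log\log n$ in the degree. The method has also been made into a general
framework \cite{PR20} and adapted to sparse graphs \cite{JPRTX21} and to several
cliques \cite{MR26}. A sharper bound is known at degree four \cite{XFQT26}. To
our knowledge, all earlier proofs of Theorem~\ref{thm:main} rely on the
separator factorization and on graph matrix norm bounds.

We use a slight variant of the pseudo-calibrated moments and replace the whole
positivity argument. Its place is taken by a count of closed walks
(Lemma~\ref{lem:trace}), an exact identity for power series
(Lemma~\ref{lem:degree}), and the continuity of eigenvalues. The only tail
bound used is Markov's inequality, and no result of the cited papers is
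assumed.

\begin{remark}[The size constraint]
As in \cite{BHKKMP16}, the size of the clique enters through the single
equation $\pE\sum_vx_v=\omega$. We do not treat the stronger system of
\cite{Pan21}, which also imposes the multiples of $\sum_vx_v-\omega$.
\end{remark}

\section{Positivity from Invertibility: A Technical Overview}

This section explains the ideas and where they come from. The formal proof
does not depend on it.

\subsection{Warm Up: The Adjacency Matrix}

Let $A$ be the $\pm1$ adjacency matrix of a random graph, with zero diagonal.
The degree two lower bound comes down to $\Id+pA\succ0$ for $p$ somewhat below
$n^{-1/2}$. One way to see this is to multiply by a truncation of the inverse
series:
\[
 (\Id+pA)\sum_{j\le\tau}(-pA)^j=\Id-(-pA)^{\tau+1}.
\]
For fixed $j$, the Frobenius norm of $A^j$ is typically $O(n^{j/2}\sqrt n)$. If
$p\le n^{-1/2-\varepsilon}$ and $\tau\ge1/\varepsilon$, the right side is
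therefore invertible. So no eigenvalue of $\Id+pA$ crosses zero as $p$ increases
from $0$ to $n^{-1/2-\varepsilon}$. The Frobenius norm wastes a factor $\sqrt n$,
but this is harmless because the factor does not grow with $j$.

\subsection{Higher Degrees}

Suppose each vertex is planted independently with probability $p$. The
pseudo-calibrated moment of a set $S$ in \cite{BHKKMP16} is a Taylor polynomial,
in $p$, of
\[
 \sum_{\text{cliques }T\supseteq S}2^{\binom{|T|}2}p^{|T|}(1-p)^{n-|T|}.
\]
We make the number of vertices Poisson with mean $N$, and replace the last
factor by $e^{-pN}$. Put $p=z^2/\sqrt N$. After rescaling rows and columns, the
untruncated moment matrix is
\[
 F(z)=e^{-\sqrt Nz^2}\,Pe^{zD}e^{zU}P .
\]
Here $U$ adds a vertex to a clique, $D$ removes one, and $P$ projects to cliques
of size at most $d$. To repeat the warm up, we need to bound the $j$-th
coefficients of $F$ and $F^{-1}$ by a power of $N$ \emph{that does not grow with
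$j$}.

The expected squared Frobenius norm of a coefficient is a signed sum over
closed walks on cliques. Let $\lambda=N^{1/4}$. With our normalization, the first
entry and the last exit of a vertex each carry a factor $\lambda$, and every other
step carries $\lambda^{-1}$. Accordingly we split $U$ as
$\lambda U_1+\lambda^{-1}U_0$ and $D$ as $\lambda D_1+\lambda^{-1}D_0$. The large
parts satisfy $D_1U_1-U_1D_1=\Id$. Moving one past the other cancels the scalar
in $F$ and leaves
\[
 P\,\bigl(e^{zD_0/\lambda}e^{z\lambda U_1}\bigr)
   \bigl(e^{z\lambda D_1}e^{zU_0/\lambda}\bigr)\,P .
\]
In the first bracket the exponent of $\lambda$ equals the net growth of the
clique, and in the second it equals the net shrinkage. Between two copies of $P$
neither can exceed $d$. A triangular factorization extends this observation to
$F^{-1}$.

\paragraph{Sources of the ideas.}
The choice of moments is adapted from \cite{BHKKMP16}, and the three factors in
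\eqref{eq:three} play a role like that of their left, middle and right
matrices. The calculus of up and down operators with a scalar commutator is
familiar from Stanley's differential posets \cite{Sta88}; approximate versions
are used for high-dimensional expanders \cite{DDFH18}. Singling out first visits
is classical in the trace method \cite{FK81}, and the cost of a vertex is shared
between its first and last appearances in, for example, \cite{HKPX23}.
Fact~\ref{fact:split} is a standard formal Wiener--Hopf factorization (see
\cite{Atk63}).

\section{Preliminaries}

\subsection{Notation and Random Graphs}

Logarithms are to base $2$. We write $\|\cdot\|$ for the spectral norm and
$\|\cdot\|_\Fr$ for the Frobenius norm. The set of cliques of a graph, including
the empty clique, is $\cC$, and $\cC_{\le d}$ consists of those of size at most
$d$.

Let $G_N$ be a graph drawn from $G(\nu,1/2)$, where $\nu$ is Poisson with mean
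$N$. The reason for using it is that the expected number of injections from
$[m]$ to its vertex set is exactly
\begin{equation}\label{eq:poisson}
 \E\,[\nu(\nu-1)\cdots(\nu-m+1)]=N^m .
\end{equation}

\subsection{The Sum-of-Squares Relaxation}

\begin{definition}[Pseudo-expectation]\label{def:pe}
A \emph{pseudo-expectation of degree $r$} for a graph $G$ is a linear functional
$\pE$ on real polynomials of degree at most $r$ in variables $(x_v)_{v\in V(G)}$
such that
\[
 \pE[1]=1,\qquad \pE[(x_v^2-x_v)f]=0,\qquad \pE[x_ux_{u'}f]=0,\qquad \pE[f^2]\ge0
\]
for all vertices $v$, all distinct non-adjacent $u,u'$, and all $f$ for which the
argument has degree at most $r$. Its \emph{value} is $\pE\sum_vx_v$.
\end{definition}

Suppose that numbers $(y_S)_{|S|\le2d}$ vanish on non-cliques, that
$y_\emptyset>0$, and that the \emph{moment matrix}
$(y_{I\cup J})_{I,J\in\cC_{\le d}}$ is positive semidefinite. Sending each monomial
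with support $S$ to $y_S/y_\emptyset$ then defines a pseudo-expectation of degree
$2d$.

A pseudo-expectation for an induced subgraph gives one for the whole graph, with
the same value, by setting the other variables to zero. Also, mixing a
pseudo-expectation of value $\omega_0$ with evaluation at $x=0$ gives any value in
$[0,\omega_0]$.

\section{The Pseudo-expectation}\label{sec:pe}

Except in Section~\ref{sec:mainproof}, we work with the graph $G_N$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Parameters.} The degree is $2d\ge2$, and the order of truncation is an
integer $\tau$. We assume
\begin{equation}\label{eq:params}
 \tau\ge4d,\qquad N^d\le2^{\tau^2},\qquad \sqrt N\ge2^{40\tau},
\end{equation}
and we put $\lambda=N^{1/4}$ and $z_0=2^{-20\tau}$.
\end{minipage}}
\end{center}

\subsection{Definition of the Moments}

\begin{definition}[Truncated Moments]
For vertex sets $T$ and $S$, let
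\[
 w(T)=2^{\binom{|T|}2}\lambda^{-2|T|},\qquad
 m_S(z)=e^{-\lambda^2z^2}\sum_{T\in\cC,\;T\supseteq S}w(T)\,z^{2|T|}.
\]
Let $\mu_S(z)$ be the Taylor polynomial of $m_S(z)$ of order $\tau$ at $z=0$, and
let $y_S=\mu_S(z_0)$.
\end{definition}

If $S$ is not a clique, then the sum is empty and $y_S=0$. The other
requirements are given by the next lemma, proved in Section~\ref{sec:psd}.

\begin{lemma}\label{lem:feasible}
Assume \eqref{eq:params}. With probability at least $4/5$ over $G_N$, the matrix
$(y_{I\cup J})_{I,J\in\cC_{\le d}}$ is positive definite and
$\sum_vy_{\{v\}}/y_\emptyset\ge\frac12\,2^{-40\tau}\sqrt N$.
\end{lemma}

\subsection{Proof of the Main Theorem}\label{sec:mainproof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau=4\lceil\sqrt{d\log n}\,\rceil\le8\sqrt{d\log n}$. It suffices to reach
value at least $\omega_0=2^{-42\tau}\sqrt n$, which gives the theorem with $c=336$.
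If $\omega_0\le1$, evaluation at a one-vertex clique does this. Otherwise
$\log n>84\tau$, so $d<\log n$ and $\tau\ge4d$.

Fix $2^\tau$ disjoint blocks of $b=\lfloor n/2^\tau\rfloor$ vertices each, and let
$N=b/4$. Then $2^{-2\tau}n\le N\le n$. Hence \eqref{eq:params} holds and
$\frac12 2^{-40\tau}\sqrt N\ge\omega_0$. By Markov's inequality
$\Pr[\nu>b]\le1/4$, and when $\nu\le b$ we may regard $G_N$ as an induced subgraph
of $G(b,1/2)$. By Lemma~\ref{lem:feasible}, the graph on each block has a degree
$2d$ pseudo-expectation of value at least $\omega_0$ with probability at least
$4/5-1/4>1/2$.

The blocks are independent, and one success is enough. Since
$2^\tau\ge16^{\sqrt{\log n}}\ge10\log^2n$, the failure probability is at most
$2^{-2^\tau}\le n^{-10\log n}$.
\end{proof}

\subsection{Plan for the Rest of the Proof}

For $I,J\in\cC_{\le d}$, define
\begin{equation}\label{eq:Fdef}
 F(z)(I,J)=\frac{m_{I\cup J}(z)}{z^{|I|+|J|}\sqrt{w(I)w(J)}} .
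\end{equation}
Since $2|I\cup J|\ge|I|+|J|$, with equality only for $I=J$, this is a power series
$F(z)=\sum_jF_jz^j$ with $F_0=\Id$. Let $H(z)=\sum_jH_jz^j$ be its formal inverse.
All the $F_j$ and $H_j$ are symmetric. Lemma~\ref{lem:feasible} will follow
from one estimate, which does not require \eqref{eq:params}.

\begin{lemma}[Coefficient Bound]\label{lem:coeff}
For every real $N\ge1$ and all integers $d\ge0$ and $j\ge1$,
\[
 \E\|F_j\|_\Fr^2,\ \ \E\|H_j\|_\Fr^2\ \le\ 2^{20j(j+d)}N^{2d}.
\]
\end{lemma}

\section{Exact Factorization and the Coefficient Bound}

In this section we prove Lemma~\ref{lem:coeff}. All series in $z$ are formal.

\subsection{Up and Down Operators}

Define $U\in\R^{\cC\times\cC}$ by
\[
 U(T,S)=\sqrt{w(T)/w(S)}=2^{|S|/2}\lambda^{-1}
 \qquad\text{if }S\subset T\text{ and }|T|=|S|+1,
\]
with all other entries zero. Let $D=U^{\mathsf T}$, and let $P$ be the coordinate
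projection onto $\cC_{\le d}$. We identify matrices indexed by $\cC_{\le d}$ with
operators on the range of $P$.

For cliques $S\subseteq T$ there are $|T\setminus S|!$ ways to climb from $S$ to $T$,
so $e^{zU}(T,S)=z^{|T\setminus S|}\sqrt{w(T)/w(S)}$. Comparing with
\eqref{eq:Fdef} gives
\begin{equation}\label{eq:FH}
 F=e^{-\lambda^2z^2}\,Pe^{zD}e^{zU}P,\qquad H=P+\sum_{r\ge1}(P-F)^r .
\end{equation}
A \emph{word} is a product of the letters $U,D,P$ that begins and ends with $P$.
Its \emph{length} is the number of letters $U$ and $D$. Expanding \eqref{eq:FH}
writes $F_j$ and $H_j$ as finite combinations of words, with coefficients in
$\R[\lambda]$ that do not depend on the graph.

\subsection{States and Moves}

To compute the expected trace of a word, we reveal the graph as a walk explores
it, and we forget each vertex once the walk has finished with it. This leads to
four deterministic operators that do not depend on $N$.

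\begin{definition}[States and Moves]
A \emph{state} is a finite graph with distinguished vertices $1,\dots,k$ (the
\emph{roots}, where $k\ge0$) and a distinguished clique $S$. Vertices in $S$ are
\emph{active}, the others are \emph{waiting}, and $|S|$ is the \emph{level}. States
are taken up to isomorphisms that fix each root and preserve the active set. On
the vector space with the states as a basis, define:
\begin{itemize}
\item $U_1$ (\emph{create}): add a new active vertex, joined to all of $S$ and to a
uniformly random subset of the waiting vertices, and average over this subset.
\item $D_1$ (\emph{discard}): sum over all ways to delete an active non-root
vertex from the graph.
\item $U_0$ (\emph{recall}): sum over all ways to activate a waiting vertex that is
adjacent to all of $S$, and multiply by $2^{|S|}$, where $S$ is the active set
before the move.
\item $D_0$ (\emph{park}): sum over all ways to make an active vertex waiting.
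\end{itemize}
On this space, $P$ denotes the projection onto levels at most $d$. Let $\iota_k$
be the state consisting of $k$ active roots and nothing else. For an operator
$X$, let $\langle X\rangle_k$ be the coefficient of $\iota_k$ in $X\iota_k$.
\end{definition}

\begin{lemma}[Commutation Relations]\label{lem:comm}
$D_0D_1=D_1D_0$, \ $U_0U_1=U_1U_0$, \ and \ $D_1U_1=U_1D_1+\Id$.
\end{lemma}

\begin{proof}
Both sides of the first identity sum over the ways to discard one active
non-root vertex and park a different active vertex.

For the second, fix a waiting vertex $v$ adjacent to all of $S$. Recalling $v$ and
then creating $u$ has weight $2^{|S|}$, and $uv$ is an edge. If we create $u$
first, we can recall $v$ only when $uv$ is an edge. This has probability $1/2$, and
the recall then has weight $2^{|S|+1}$. In both orders, the edges from $u$ to the
other waiting vertices are uniformly random.

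For the third, discarding the vertex just created restores the original state,
while discarding any other vertex commutes with the creation.
\end{proof}

Given a combination of words $X$, let $\wh X$ be the same expression with $U$ and
$D$ replaced by
\[
 \wh U=\lambda U_1+\lambda^{-1}U_0,\qquad \wh D=\lambda D_1+\lambda^{-1}D_0 .
\]

\begin{lemma}[Trace Formula]\label{lem:trace}
For every word $W$,
\[
 \E\Tr W=\sum_{k=0}^d\frac{\lambda^{4k}}{k!\,2^{\binom k2}}\,\langle\wh W\rangle_k .
\]
\end{lemma}

\begin{proof}
Let $W$ have length $\ell$. A \emph{walk} is a sequence of sets
$S_0,S_1,\dots,S_\ell=S_0$ that follows $W$ from right to left: it gains an element
at each $U$, loses one at each $D$, and has size at most $d$ at each $P$. A
\emph{pattern} is a walk in which $S_0=[k]$ and the other elements are
$k+1,\dots,k+m$ in order of first appearance, for some $k$ and $m$. Let $\sigma$ be
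the sum of $|S_t|$ over the upward steps $S_t\to S_{t+1}$, and let $\eta$ be the
number of pairs contained in at least one $S_t$. We show that both sides equal
\begin{equation}\label{eq:patterns}
 \sum_{\text{patterns}}\frac{N^{k+m}}{k!}\,\lambda^{-\ell}\,2^{\sigma-\eta}.
\end{equation}

\emph{The left side.} The trace is a sum over the walks in $[\nu]$ whose sets are
all cliques. A closed walk steps from size $s$ to $s+1$ as often as it steps
back, so its weight is $\lambda^{-\ell}2^\sigma$. Its sets are all cliques with
probability $2^{-\eta}$. A walk with an ordering of $S_0$ is the same as a pattern
with an injection $[k+m]\to[\nu]$. So \eqref{eq:poisson} gives
\eqref{eq:patterns}.

\emph{The right side.} Expand $\langle\wh W\rangle_k$ over sequences of moves from
$\iota_k$ to $\iota_k$, naming the created vertices $k+1,k+2,\dots$ in order. The
active sets form a pattern, and the pattern determines the moves. Indeed, the
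first entry of a non-root must be a creation, its last exit must be a discard,
and all other steps must be recalls or parks. Thus $2m$ steps carry $\lambda$ and
$\ell-2m$ steps carry $\lambda^{-1}$, for a total of $N^m\lambda^{-\ell}$.

The moves of a given pattern can be carried out exactly when the random edges
make every $S_t$ a clique. Let $\sigma_1$ be the part of $\sigma$ that comes from
creations. Of the $\eta$ required edges, $\binom k2$ join roots, and $\sigma_1$ are
supplied by creations as edges to active vertices. Each of the others is decided
by its own fair coin, tossed when one endpoint is created while the other is
waiting. The recalls have total weight $2^{\sigma-\sigma_1}$. So the pattern
contributes
\[
 N^m\lambda^{-\ell}\cdot2^{\sigma-\sigma_1}\cdot2^{-(\eta-\binom k2-\sigma_1)}
 =2^{\binom k2}N^m\lambda^{-\ell}2^{\sigma-\eta}
\]
to $\langle\wh W\rangle_k$. Summing again gives \eqref{eq:patterns}.
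\end{proof}

\subsection{Factorization of \texorpdfstring{$\wh F$}{F}}

We now regard $\lambda$ as an indeterminate. Let $\wh F$ and $\wh H$ be given by
\eqref{eq:FH} with $\wh U,\wh D$ in place of $U,D$. They are inverse to each other
on the range of $P$, and their coefficients are Laurent polynomials in $\lambda$.

\begin{fact}\label{fact:split}
Let $x,y$ be noncommuting variables, and define the \emph{height} of a monomial
as its number of $y$'s minus its number of $x$'s. There are power series
$\mathsf L,\mathsf R$ with constant term $1$ such that
$e^xe^y=\mathsf L(x,y)\,\mathsf R(x,y)$, all monomials of $\mathsf L$ have height
$\ge0$, and all monomials of $\mathsf R$ have height $\le0$.
\end{fact}

\begin{proof}
In total degree $j\ge1$, the equation reads
$\mathsf L_j+\mathsf R_j=(e^xe^y)_j-\sum_{0<i<j}\mathsf L_i\mathsf R_{j-i}$. The right
side is known by induction. Give its monomials of positive height to
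$\mathsf L_j$ and the rest to $\mathsf R_j$.
\end{proof}

\begin{lemma}[Degree Bound]\label{lem:degree}
No power of $\lambda$ above $\lambda^{2d}$ occurs in any $\wh F_j$ or $\wh H_j$.
\end{lemma}

\begin{proof}
The third relation of Lemma~\ref{lem:comm} gives $D_1e^{aU_1}=e^{aU_1}(D_1+a)$, and
hence $e^{aD_1}e^{aU_1}=e^{a^2}e^{aU_1}e^{aD_1}$. Using the first two relations, and
then this identity with $a=z\lambda$, we get
\begin{align*}
 \wh F&=e^{-\lambda^2z^2}\,P\,e^{zD_0/\lambda}\,e^{z\lambda D_1}\,
          e^{z\lambda U_1}\,e^{zU_0/\lambda}\,P\\
 &=P\,\bigl(e^{zD_0/\lambda}e^{z\lambda U_1}\bigr)
      \bigl(e^{z\lambda D_1}e^{zU_0/\lambda}\bigr)\,P .
\end{align*}
By Fact~\ref{fact:split}, write the first bracket as $LR'$ and the second as $L'R$.
A monomial of height $h$ changes the level by $h$. It carries the factor
$\lambda^h$ in $L$ and $R'$, and the factor $\lambda^{-h}$ in $L'$ and $R$.

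Since $L$ never lowers the level, $PL=PLP$. Since $R$ never raises it, $RP=PRP$.
Therefore
\begin{equation}\label{eq:three}
 \wh F=(PLP)\,(PR'L'P)\,(PRP).
\end{equation}
Each factor $X$ has constant term $P$, so it has the inverse
$P+\sum_{r\ge1}(P-X)^r$ on the range of $P$. The product of these inverses in
reverse order is $\wh H$.

The middle factor contains no positive power of $\lambda$, so neither does its
inverse. Every term of $PLP$ or of its inverse begins and ends with $P$, and its
exponent of $\lambda$ is the amount by which it raises the level. The range of $P$
has only the levels $0,\dots,d$, so the term vanishes if this exponent exceeds $d$.
The same holds for $PRP$, with ``lowers'' in place of ``raises''. The exponents
in $\wh F$ and $\wh H$ are thus at most $d+0+d$.
\end{proof}

\subsection{Bounding the Coefficients: Proof of Lemma~\ref{lem:coeff}}

All the cancellation we need is contained in Lemma~\ref{lem:degree}, and crude
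counting does the rest.

\begin{proof}[Proof of Lemma~\ref{lem:coeff}]
Let $X$ be $F_j$ or $H_j$. Since $X$ is symmetric, Lemma~\ref{lem:trace} and
linearity give
\begin{equation}\label{eq:q}
 \E\|X\|_\Fr^2=\E\Tr X^2
 =\sum_{k=0}^d\frac{\lambda^{4k}}{k!\,2^{\binom k2}}\,\langle\wh X^2\rangle_k .
\end{equation}
By Lemma~\ref{lem:degree}, the right side is a Laurent polynomial in $\lambda$ with
no power above $\lambda^{4d+4d}=N^{2d}$. As $\lambda\ge1$, it remains to bound its
\emph{mass}, meaning the sum of the absolute values of its coefficients.

In the expansion of $F-P$ into terms $z^i\lambda^{2a}W$ with $W$ a word, the total
mass is $e^3-1<20$. Only the powers $(P-F)^r$ with $r\le j$ contribute to $H_j$. So
$X$ is a combination of terms $\lambda^{2a}W$, with $W$ of length at most $j$, of
mass at most $\sum_{r=1}^j20^r\le21^j$.

Starting from $\iota_k$ with $k\le d$, a word of length at most $2j$ meets only
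states with at most $t=d+2j$ vertices. Each of the four moves sends such a state
to a combination of states of mass at most $t2^{t-1}$. So each letter $\wh U$ or
$\wh D$ multiplies the mass by at most $t2^t\le4^t$. Since $\sum_k1/k!<3$, the mass
of \eqref{eq:q} is at most
\[
 3\cdot21^{2j}\cdot4^{2j(d+2j)}\le2^{2+9j+4jd+8j^2}\le2^{20j(j+d)}.\qedhere
\]
\end{proof}

\section{The Moment Matrix is PSD}\label{sec:psd}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
Write $Z(z)=m_\emptyset(z)=\sum_jZ_jz^j$. This is the series $F$ in the case $d=0$,
so Lemma~\ref{lem:coeff} applies to it too. For $1\le j\le\tau$ we have
$20j(j+d)\le25j\tau$. Since $z_0=2^{-20\tau}$, Markov's inequality shows that each
of the bounds
\begin{equation}\label{eq:good}
 z_0^j\|F_j\|_\Fr\le2^{-7j\tau}N^d,\qquad
 z_0^j\|H_j\|_\Fr\le2^{-7j\tau}N^d,\qquad
 z_0^j|Z_j|\le2^{-7j\tau}
\end{equation}
fails with probability at most $2^{-j\tau}$. So they hold for all $1\le j\le\tau$,
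except with probability at most $3/(2^\tau-1)\le1/5$. Fix a graph for which they
hold.

\emph{Positivity.} Define $M(z)$ as in \eqref{eq:Fdef}, with $\mu_{I\cup J}$ in place
of $m_{I\cup J}$. Then $M(z)=\sum_{i\le\tau}M_iz^i$, where $M_i$ is obtained from $F_i$
by zeroing the entries with $i+|I|+|J|>\tau$. In particular
$\|M_i\|\le\|F_i\|_\Fr$ for all $i$, and $M_i=F_i$ for $i\le\tau/2$ because
$\tau\ge4d$. Since $FH=\Id$, it follows that
\[
 M(z)\sum_{j\le\tau}H_jz^j
 =\Id+\sum_{\substack{0\le i,j\le\tau\\ i+j>\tau/2}}z^{i+j}M_iH_j .
\]
Let $0\le z\le z_0$. By \eqref{eq:good}, \eqref{eq:params} and $M_0=H_0=\Id$, the
last sum has spectral norm at most
\[
 (\tau+1)^2N^{2d}\,2^{-7\tau^2/2}\le(\tau+1)^2\,2^{-3\tau^2/2}<1 .
\]
So the real symmetric matrix $M(z)$ is invertible for every $z\in[0,z_0]$. Its
eigenvalues are continuous in $z$ and equal $1$ at $z=0$, so $M(z_0)\succ0$.
Multiplying row and column $I$ by $z_0^{|I|}\sqrt{w(I)}$, for every $I$, turns
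$M(z_0)$ into $(y_{I\cup J})$. Hence that matrix is positive definite.

\emph{Value.} Differentiating the definition of $Z$ gives
\[
 \sum_vm_{\{v\}}(z)=e^{-\lambda^2z^2}\sum_{T\in\cC}|T|\,w(T)z^{2|T|}
 =\lambda^2z^2Z(z)+\tfrac z2Z'(z).
\]
Truncate at order $\tau$ and set $z=z_0$. We have $Z_0=1$, and
$\sum_{j=1}^\tau j|Z_j|z_0^j\le0.1$ by \eqref{eq:good}. Therefore
\[
 0.9\le y_\emptyset\le1.1,\qquad \sum_vy_{\{v\}}\ge0.9\,\lambda^2z_0^2-0.05 .
\]
Finally, $\lambda^2z_0^2=2^{-40\tau}\sqrt N\ge1$ by \eqref{eq:params}, so
$\sum_vy_{\{v\}}/y_\emptyset\ge\frac12\,2^{-40\tau}\sqrt N$.
\end{proof}

\end{document}
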